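# Complexity of Nested Circumscription beyond the Boolean Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadoli, Eiter and Gottlob showed that nested circumscription is PSPACE-complete, and asked which fragments are easier and when nesting can be compiled away. We answer these questions for formulas built by conjunction, projection and circumscription from an arbitrary finite set of relations. Fixed and floating variables may range over any domains, even infinite ones. Minimized variables range over finite linear orders, on which constants and upper bounds are available, and equality is always available. We prove that either satisfiability is PSPACE-hard, or every circumscription, however deeply nested, can be replaced by unary and binary constraints on its minimized variables. These constraints are computable in polynomial time with an oracle for classical constraint satisfaction. Over finite domains with constants, it is decidable which case holds. If all variables range over finite linear orders, we obtain a dichotomy between P and PSPACE-complete. For nested abnormality theories over any finite domains with constants, satisfiability is in P, NP-complete, $\Theta_2^P$-complete or PSPACE-complete, and a single ternary polymorphism separates the first three cases from the last. Linearity is essential: with partial orders, every level $\Sigma_k^P$ occurs.

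## 1 Introduction

Circumscription [15] selects the models of a theory in which certain variables are minimal. Lifschitz's *nested abnormality theories* (NATs) [14] apply it hierarchically, so that each module of a knowledge base has its own notion of abnormality. Cadoli, Eiter and Gottlob [7] introduced a propositional language $\mathcal L_{\rm CIRC}$ of nested circumscriptions. They proved that reasoning in it, and in NATs, ascends the Polynomial Hierarchy (PH) with the nesting depth and is PSPACE-complete in general.

The applications that motivate NATs, such as actions, spatial reasoning and the minimization of function values [2], are rarely Boolean. They use a fixed stock of relations over larger domains. A Boolean encoding hides the structure of those relations, and with it any reason for tractability. We therefore fix the relations, in a *constraint language* $\Gamma$, and take up three questions from [7] in this generality.

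- For which $\Gamma$ is nested circumscription no harder than classical reasoning?
- For which $\Gamma$ can nesting be removed, or its depth reduced, with polynomial growth in size?
- Which complexities can occur?

Even without nesting, the classifications known to us cover only Boolean, three-valued and conservative languages (see Section 7).

Our formulas use conjunction, existential quantification and circumscription, which are the constructs present in NATs. We assume that $\Gamma$ contains equality, and that each minimized variable ranges over a finite linear order whose constants $v=d$ and bounds $v\le d$ are in $\Gamma$. For finite domains we assume constants for all values. The results are as follows.

**(1)** Call $\Gamma$ *tame* if any two intersecting sets of values, defined for one ordered variable by one formula under different values of its other variables, have the same minimum. If $\Gamma$ is not tame, satisfiability is PSPACE-hard. If $\Gamma$ is tame, nested circumscription has a flat normal form, and satisfiability is Turing equivalent to an ordinary constraint satisfaction problem. This holds even when the variables that are not minimized have infinite domains.

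**(2)** If all variables range over finite linear orders, satisfiability is in P or PSPACE-complete.

**(3)** For NATs over arbitrary finite domains, satisfiability is in P, NP-complete, $\Theta_2^P$-complete or PSPACE-complete. We characterize each case, and all four occur.

**(4)** Over finite domains, tameness is decidable. Unless PH collapses, the tame languages are exactly those whose formulas can be compiled to bounded depth and polynomial size.

**(5)** If partial orders are allowed, then for each $k\ge1$ some finite-domain language has a $\Sigma_k^P$-complete satisfiability problem. So the gap in (1) depends on linearity.

The main work is the normal form in (1). Tameness concerns one variable at a time, whereas circumscription compares tuples of unbounded length. We show that tameness forces every definable set of minimal tuples to be determined by its binary projections. We also show that these projections can be found greedily. As a side result, we correct the upper bound stated in [7] for Horn NATs with fixed letters.

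Section 2 fixes notation. Section 3 defines the formulas and proves hardness, and Section 4 proves the normal form. Section 5 classifies NATs. Section 6 treats decidability, compilation and partial orders. Section 7 compares the results with earlier classifications, and Section 8 lists open issues.

## 2 Preliminaries

A *constraint language* $\Gamma$ consists of finitely many nonempty sets, called *sorts*, and finitely many relations, each on a product of sorts. Some sorts are declared *ordered*. An ordered sort is finite and, except in Section 6.3, linearly ordered. Throughout we assume the following.

- $\Gamma$ contains equality on each sort.
- For each element $d$ of an ordered sort, $\Gamma$ contains the *constant* $v=d$ and the *bound* $v\le d$.

We call $\Gamma$ *finite-domain* if all sorts are finite and all their elements have constants. We call it a *NAT language* if its only ordered sort is $\mathbb B=\{0<1\}$. On $\mathbb B$ the bounds add nothing to the constants.

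Each variable has a sort, and an *atom* applies a relation of $\Gamma$ to variables. Tuples over ordered sorts are compared componentwise. We write $\operatorname{Min}F$ for the set of minimal elements of $F$. For a set $W$ of coordinates, $r_W$ and $\pi_WF$ denote projections.

### 2.1 Complexity classes and constraint satisfaction

$\Delta_2^P$ is $\mathrm P^{\rm NP}$, and $\Theta_2^P$ is its subclass with $O(\log n)$ oracle calls. Hardness refers to polynomial-time many-one reductions.

A *pp-formula* is an existentially quantified conjunction of atoms, and $\mathrm{CSP}(\Gamma)$ is the satisfiability problem for such formulas. A *polymorphism* consists of an operation on each sort, all of one arity, which together preserve every relation of $\Gamma$ when applied componentwise. We use three known facts.

**Fact 2.1** ([4, 21], with [6]; see [3]). *For finitely many relations on finite sorts, the CSP is in P or NP-complete. If all constants are present, then either the CSP is in P, or the language pp-interprets every finite structure. In the latter case there are a pp-definable set $S$ of tuples and a surjection $h:S\to\{0,1\}$ such that $\{(x,y)\in S^2: h(x)\le h(y)\}$ is pp-definable.*

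This is usually stated for one sort. The many-sorted version follows by taking the product of the sorts as the domain.

**Fact 2.2** (see [3]). *Polymorphisms preserve pp-definable relations. Over finite sorts, the value tables of the $k$-ary polymorphisms form a pp-definable relation. The least pp-definable relation containing $k$ given tuples is obtained by applying all $k$-ary polymorphisms to them.*

**Fact 2.3** ([18]). *Let $I_1,\dots,I_{2m}$ be instances of an NP-complete problem in which the yes-instances form an initial segment. It is $\Theta_2^P$-hard to decide whether their number is even.*

## 3 Language $\mathcal L_{\rm CIRC}(\Gamma)$

**Definition 3.1.** The *formulas* of $\mathcal L_{\rm CIRC}(\Gamma)$ are built from atoms by conjunction, existential quantification and the operator $\mathrm{CIRC}(\varphi;P;Z)$. Here $P$ and $Z$ are disjoint lists of variables, and those in $P$ have ordered sorts.

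Write $s'<_{P;Z}s$ if the assignments $s,s'$ agree outside $P\cup Z$ and $s'_P<s_P$. Then $s\models\mathrm{CIRC}(\varphi;P;Z)$ if $s\models\varphi$ and no $s'<_{P;Z}s$ satisfies $\varphi$. The *depth* of a formula is the nesting depth of CIRC.

The satisfiability problem is denoted $\mathrm{NSAT}(\Gamma)$. For finite-domain $\Gamma$ it is in PSPACE, by recursive evaluation. A formula entails a clause $\bigvee_i x_i\ne d_i$ iff its conjunction with the atoms $x_i=d_i$ is unsatisfiable. Thus our finite-domain results also classify clause inference, by complementation.

For a NAT language, a *block* is an expression $\{C:B_1,\dots,B_m\}$, where each $B_i$ is an atom or a block. It stands for $\exists Ab.\,\mathrm{CIRC}(\bigwedge_iB_i;Ab;C)$, where $Ab$ is a reserved set of Boolean letters disjoint from $C$. A NAT is a conjunction of blocks [14, 7].

**Proposition 3.1.** *Every formula can be transformed in polynomial time into a quantifier-free one that is equivalent modulo auxiliary variables. Over a NAT language, it can likewise be transformed into a NAT.*

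*Proof.* We use the construction of [7, Section 4.1]. Rename the bound variables apart and drop the quantifiers. To the list $Z$ of each circumscription, add all variables that were bound inside its body. By induction, each subformula is the projection of its translation. For the second claim, replace each $\mathrm{CIRC}(\psi;P;Z)$, from the inside out, by $\{P,Z:\ \psi,\ p=ab_p\ (p\in P)\}$. Enclose each top-level atom in a block of its own. □

A relation is *definable* if it is the set of models of a formula. We write $R(x;v)$ for a relation whose coordinates are split into two tuples, with $v$ of ordered sorts. Its *fibres* are the sets $R_\xi=\{r:R(\xi;r)\}$. The relation $R^{\min}=\mathrm{CIRC}(R;v;\emptyset)$ has the fibres $\operatorname{Min}R_\xi$.

**Definition 3.2.** $\Gamma$ is *tame* if, for every definable $R(x;v)$ with $v$ a single variable, any two intersecting fibres have the same least element. Otherwise $\Gamma$ is *wild*.

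**Example 3.1.** Let $C(x)$ be any condition that holds for some values and fails for others, such as a temporal or spatial relation. The default rule $C(x)\lor ab$ has the fibres $\{0,1\}$ and $\{1\}$. So every language containing it is wild.

Next, let $\Gamma$ consist of all unary relations and all graphs of permutations on a finite linear order. A conjunction of atoms splits into components, and in each component one variable determines the others. Circumscription only deletes some solutions of each component, which a unary atom can also do. Hence fibres are equal or disjoint, and $\Gamma$ is tame. □

### 3.1 Complexity of wild languages

**Lemma 3.2.** *If $\Gamma$ is wild, then $\{(a,a),(a,b),(b,b)\}$ is definable for some elements $a<b$ of an ordered sort.*

*Proof.* Let $F,F'$ be intersecting fibres of $R(x;v)$ with $\min F<\min F'$. Both $F$ and $F\cap F'$ are fibres of $R(x;v)\land R(x';v)$. Put $b=\min(F\cap F')$. Using the constant $b$, discard all fibres of this relation that do not contain $b$, and call the result $R$ again.

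Let $U$ be the projection of $R^{\min}$ onto $v$. Its largest element is $b$, and it also contains $\min F<b$. Let $a$ be its second largest element, and put
$$S(u,v)=\exists x\,\big(R^{\min}(x;u)\land R(x;v)\land U(v)\big).$$
Then $S(a,\cdot)=\{a,b\}$ and $S(b,\cdot)=\{b\}$. So $\{a,b\}$ is definable, and restricting $u$ to it gives the required relation. □

**Theorem 3.3.** *If $\Gamma$ is wild, then $\mathrm{NSAT}(\Gamma)$ is PSPACE-hard. There is a constant $c$ such that it is $\Sigma_k^P$-hard on formulas of depth at most $k+c$, for every $k$.*

*Proof.* Write $0,1$ for $a,b$, and $\to$ for the relation of Lemma 3.2. The formula $\mathrm{CIRC}((x\to z)\land(y\to z);z;\emptyset)$ defines $z=x\lor y$. Setting $z=1$ gives the clause $x\lor y$, and $\mathrm{CIRC}(x\lor y;x,y;\emptyset)$ defines $x\ne y$. Hence the graph of any Boolean circuit has a definition of polynomial size and constant depth.

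Suppose $G(X,Y,u)$ defines $u=g(X,Y)$. As in [10, 7], minimizing the output evaluates a quantifier: the formula $\exists Y.\,\mathrm{CIRC}(G;u;Y)$ defines $u=\forall Y g(X,Y)$. The output can be negated with $\ne$. Each of these steps uses $G$ only once. So the value of a quantified Boolean formula (QBF) with $k$ quantifier blocks has a definition of polynomial size and depth at most $k+c$. Conjoin $u=1$. □

**Remark 3.1.** Implication is Horn and is wild by Example 3.1. So inference from Horn NATs with fixed letters is PSPACE-complete, whereas Theorem 5.8 of [7] (arXiv numbering) places it in coNP. The error is in Lemma 5.6 there. It freezes the fixed letters of an inner block, although an outer block may vary them. For instance, $\{q:\ q\to ab,\ \{\,:q\to q\}\}$ entails $\neg q$, but freezing $q$ to true in the inner block makes $\{q\}$ a model. The results of [7] on Horn NATs without fixed letters are unaffected.

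## 4 Tame Languages

Throughout this section $\Gamma$ is tame.

### 4.1 The structure of minimal models

In this subsection, definitions may use *parameters*: values of any sort may be substituted for free variables. Parameters behave as fixed variables, so the resulting relations are closed under conjunction, projection and circumscription. Each fibre of such a relation is a fibre of the corresponding relation without parameters. Hence Definition 3.2 applies to them too.

The first lemma extends tameness from single variables to tuples.

**Lemma 4.1.** *If two fibres $F,F'$ of a definable relation intersect, then $\operatorname{Min}F=\operatorname{Min}F'$.*

*Proof.* Put $G=F\cap F'$. As before, $F$ and $G$ are fibres of one definable relation. Given $r\in F$, choose $g\in G$ with as few coordinates $g_i>r_i$ as possible. Suppose there is such a coordinate $i$. Impose the bounds $v_j\le\max(g_j,r_j)$ for all $j$, and project onto $v_i$. Both resulting fibres contain $g_i$, and the one from $F$ contains $r_i$. By tameness, some $g'\in G$ obeys the bounds and has $g'_i\le r_i$. This contradicts the choice of $g$.

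So every element of $F$ lies above an element of $G\subseteq F$, which gives $\operatorname{Min}F=\operatorname{Min}G$. The same holds for $F'$. □

Call a set of tuples *rigid* if it is a projection of a definable antichain. Projections, products and definable subsets of rigid sets are rigid. For every fibre $F$, the set $\operatorname{Min}F$ is rigid.

**Lemma 4.2.** *Let $U$ be rigid, and let $F,F'$ be fibres of a definable relation. If $F\cap F'\cap U\neq\emptyset$, then $F\cap U=F'\cap U$. In particular, every rigid set $N$ is rectangular: for each split of its coordinates into two groups,*
$$(x,y),\ (x,y'),\ (x',y)\in N\quad\text{implies}\quad(x',y')\in N.$$

*Proof.* Let $U=\pi_WM$ for a definable antichain $M$, and let $R$ be the relation. The fibres of $R(x;w_W)\land M(w)$ are antichains. By Lemma 4.1, two of them that intersect are equal. Projecting onto $W$ gives the first claim. For the second, apply it to the fibres of $N$, with $U$ the projection of $N$ onto the second group. □

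Rectangularity alone would allow parity relations. The next lemma excludes them by applying circumscription once more.

**Lemma 4.3.** *Let $N$ be rigid. If $r_W\in\pi_WN$ for all $W$ with $1\le|W|\le2$, then $r\in N$.*

*Proof.* Suppose not, and take an inclusion-minimal $I$ with $r_I\notin\pi_IN$. Then $|I|\ge3$. Project onto $I$ and substitute the values of $r$ for all but three coordinates. This gives a rigid ternary relation, again called $N$, and a triple $(a,b,c)\notin N$ whose three pairs lie in the binary projections $N_{12},N_{13},N_{23}$.

*Step 1: making the binary projections full.* Define
$$\begin{aligned}U_1&=\{x:(x,b)\in N_{12},\ (x,c)\in N_{13}\},\\ U_2&=\{y:(a,y)\in N_{12},\ (y,c)\in N_{23}\},\\ U_3&=\{z:(a,z)\in N_{13},\ (b,z)\in N_{23}\}.\end{aligned}$$
These sets contain $a$, $b$ and $c$, respectively. Put $N'=N\cap(U_1\times U_2\times U_3)$.

Let $x\in U_1$ and $y\in U_2$. Rectangularity of $N_{12}$ gives $(x,y)\in N_{12}$, so $(x,y,z)\in N$ for some $z$. From $(x,z),(x,c),(a,c)\in N_{13}$ we get $(a,z)\in N_{13}$. From $(y,z),(y,c),(b,c)\in N_{23}$ we get $(b,z)\in N_{23}$. Thus $z\in U_3$. By symmetry, the binary projections of $N'$ are the full products $U_i\times U_j$.

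*Step 2: minimizing two coordinates.* By rectangularity, the sets $\{y:(x,y,z)\in N'\}$ partition $U_2$ into classes. Members of one class are interchangeable as second entries of triples of $N'$. Let $\bar y$ be the least element of the class of $y$, and define $\bar z$ likewise in $U_3$. Put $y_0=\min U_2$ and $z_0=\min U_3$.

View $N'$ as $N'(x;y,z)$, and let $K$ be the projection of $(N')^{\min}$ onto $(y,z)$. It is a definable subset of $N_{23}$, so it is rigid. For any $y\in U_2$, choose $x$ with $(x,y,z_0)\in N'$. Then $(\bar y,z_0)$ is minimal in $N'_x$, so it lies in $K$. In particular $(y_0,z_0)\in K$. Similarly $(y_0,\bar z)\in K$ for all $z\in U_3$. Rectangularity gives $(\bar y,\bar z)\in K$ for all $y\in U_2$ and $z\in U_3$.

*Step 3: there is only one class.* Choose $x_0$ with $(x_0,y_0,z_0)\in N'$. Given $y\in U_2$, choose $z$ with $(x_0,y,z)\in N'$. The pair $(\bar y,\bar z)$ lies in $N'_{x_0}$ and is minimal in some fibre. By Lemma 4.1 it is minimal in $N'_{x_0}$. Hence $\bar y=y_0$, and $U_2$ is a single class.

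Since $(a,y,c)\in N'$ for some $y$, we obtain $(a,b,c)\in N'$. This is a contradiction. □

For a tuple $\alpha$ on coordinates $W$, write $F[\alpha]=\{r\in F:r_W=\alpha\}$. The last lemma shows that a single greedy descent decides whether $\alpha$ extends to a minimal tuple.

**Lemma 4.4.** *Let $R(x;v)$ be definable, and suppose that a minimal element of some fibre extends $\alpha$. Then $\operatorname{Min}(F[\alpha])\subseteq\operatorname{Min}F$ for every fibre $F$.*

*Proof.* Let $\alpha\in\pi_W\operatorname{Min}F^\circ$ for a fibre $F^\circ$, and assume $F[\alpha]\neq\emptyset$.

We first show that a minimal element of $F$ extends $\alpha$. The sets $\pi_WF$ and $\pi_WF^\circ$ intersect, so by Lemma 4.1 they have the same minimal elements. Each such element lifts to a minimal element of $F$ and to one of $F^\circ$. Hence $\pi_W\operatorname{Min}F$ intersects $U=\pi_W\operatorname{Min}F^\circ$. Both sets are fibres of a projection of $R^{\min}$, and $U$ is rigid. Lemma 4.2 gives $U\subseteq\pi_W\operatorname{Min}F$. So there is $r\in\operatorname{Min}F$ with $r_W=\alpha$.

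Now let $s\in\operatorname{Min}(F[\alpha])$, and consider the definable set
$$A=\{(p,q)\in F\times F:\ p_W=q_W\}.$$
The pair $(r,s)$ is minimal in $A$. Indeed, $(p,q)\le(r,s)$ forces $p=r$, hence $q\in F[\alpha]$, hence $q=s$. Likewise $(s,r)$ and $(r,r)$ are minimal. Since $\operatorname{Min}A$ is rigid, rectangularity gives $(s,s)\in\operatorname{Min}A$. If some $s'\in F$ had $s'<s$, then $(s',s')\in A$ would be smaller. So $s\in\operatorname{Min}F$. □

### 4.2 Elimination of nesting

Let $\Gamma^*$ be $\Gamma$ together with all unary and binary relations on ordered sorts that are definable without parameters. Only finitely many relations are added.

**Theorem 4.5 (Flat normal form).** *Let $\Gamma$ be tame. Every formula is equivalent to a pp-formula over $\Gamma^*$, obtained by replacing each $\mathrm{CIRC}(\psi;P;Z)$ by $\psi$ together with $O(|P|^2)$ unary and binary atoms on $P$. This formula is computable in polynomial time with an oracle for $\mathrm{CSP}(\Gamma^*)$.*

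*Proof.* We work from the inside out, so $\psi$ is already a pp-formula over $\Gamma^*$. Let $v$ list $P$, let $x$ list the free variables outside $P\cup Z$, and put $R(x;v)=\exists Z\,\psi$. Then $\mathrm{CIRC}(\psi;P;Z)\equiv\psi\land R^{\min}$.

For $W\subseteq P$ with $1\le|W|\le2$, let $E_W\in\Gamma^*$ be the projection of $R^{\min}$ onto $W$. We claim that
$$R^{\min}(x;v)\ \equiv\ R(x;v)\land\bigwedge_WE_W(v_W).\tag{1}$$
The implication from left to right is clear. Conversely, let $r$ lie in a fibre $F$ and satisfy every $E_W$. Lemma 4.4 gives $r_W\in\pi_W\operatorname{Min}F$ for each $W$. Lemma 4.3 then gives $r\in\operatorname{Min}F$.

It remains to decide whether $\alpha\in E_W$. Proceed as follows.

1. Find $r$ in some fibre with $r_W=\alpha$. If there is none, answer no.
2. While some $r'<r$ with $r'_W=\alpha$ shares a fibre with $r$, replace $r$ by $r'$.
3. Answer yes iff no $r'<r$ shares a fibre with $r$.

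After step 2, $r\in\operatorname{Min}(F[\alpha])$ for every fibre $F$ containing $r$. If $\alpha\in E_W$, then Lemma 4.4 makes $r$ minimal in each such fibre, so the answer is yes. Conversely, a yes answer exhibits a minimal tuple extending $\alpha$.

The loop runs $O(|P|)$ times. Each test takes at most $|P|$ oracle calls on $R(x;v)\land R(x;v')$, with constants on $v$ and bounds on $v'$. The tuples $r$ and $r'$ are found one coordinate at a time, using constants. Values of unordered variables are never needed. Finally, no subformula is duplicated in the output, so its size is polynomial. □

**Corollary 4.6.** *For every constraint language $\Gamma$, the problem $\mathrm{NSAT}(\Gamma)$ is PSPACE-hard or is polynomial-time Turing equivalent to $\mathrm{CSP}(\Gamma^*)$. If $\Gamma$ is finite-domain, it is in P, or NP-hard and in $\Delta_2^P$, or PSPACE-complete.*

*Proof.* Combine Theorems 3.3 and 4.5 with Fact 2.1. The problem $\mathrm{CSP}(\Gamma^*)$ reduces to $\mathrm{NSAT}(\Gamma)$ by substituting a fixed definition for each new relation. □

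When every variable can be minimized, the middle case disappears.

**Theorem 4.7.** *Suppose all sorts of $\Gamma$ are ordered. Then $\mathrm{NSAT}(\Gamma)$ is in P if $\Gamma$ is tame, and PSPACE-complete otherwise.*

*Proof.* By the preceding results, it suffices to show that $\mathrm{CSP}(\Gamma^*)$ is in P for tame $\Gamma$. Otherwise, take $S$ and $h$ from Fact 2.1 and put $S_i=h^{-1}(i)$. The definable relation $h(x)\le h(v)$ has the fibres $S$ and $S_1$. Its converse has the fibres $S$ and $S_0$. Lemma 4.1 gives $\operatorname{Min}S_0=\operatorname{Min}S=\operatorname{Min}S_1$. This is impossible for disjoint nonempty finite sets. □

## 5 Nested Abnormality Theories over Finite Domains

In this section $\Gamma$ is a finite-domain NAT language. By Proposition 3.1, $\mathrm{NSAT}(\Gamma)$ is equivalent to the satisfiability problem for NATs over $\Gamma$. Since $\Gamma$ has all constants, every polymorphism satisfies $f(x,\dots,x)=x$.

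**Definition 5.1.** A *transport operation* is a ternary polymorphism $t$ such that $t(x,x,y)=y$ on every sort, and on $\mathbb B$
$$t(0,1,0)=t(0,1,1)=0,\qquad t(1,0,1)=1.$$

On $\mathbb B$, only the value $t(1,0,0)$ is left open.

### 5.1 An algebraic criterion

**Lemma 5.1.** *If $\Gamma$ is tame, then it has a transport operation $t$ such that $t(1,0,0)=0$ or the relation $\neq$ on $\mathbb B$ is pp-definable.*

*Proof.* Take the relation of value tables of ternary polymorphisms. Let $x$ be the entries at all arguments $(c,c,d)$, in all sorts. Let $v$ be the entry at the Boolean argument $(0,1,1)$, and project the other entries away. The first two projection operations lie over the same value of $x$, and they give $v=0$ and $v=1$. The third gives $v=1$. By tameness, its fibre also contains $0$. So some polymorphism $g$ satisfies $g(x,x,y)=y$ and $g(0,1,1)=0$.

Any Boolean operation that preserves all pp-definable Boolean relations extends to a polymorphism. To see this, restrict the relation of value tables to Boolean arguments, and apply the operation to the tables of the projections.

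*Case 1: $\land$ preserves all pp-definable Boolean relations.* Extend it to a polymorphism, and put $t(x,y,z)=g(x\land y,y,z)\land z$. Then $t(x,x,z)=z$ on all sorts. On $\mathbb B$ we have $t(0,1,z)=0$ and $t(1,0,z)=z$.

*Case 2: some pp-definable Boolean relation $R$ contains $r$ and $s$ but not $r\land s$.* Fix the coordinates on which $r$ and $s$ agree. The resulting relation has no least element, so it has two minimal elements. Projecting onto a coordinate where these differ shows that $\mathbb B$ is rigid. Hence every definable Boolean relation is rigid.

By Lemmas 4.2 and 4.3, every such relation is a conjunction of constants, equalities and disequalities. One binary projection of $R$ must be $\ne$, since $R$ is not closed under $\land$. Moreover, all these relations are preserved by $p(x,y,z)=\mathrm{maj}(x,\neg y,z)$. Extend $p$ to a polymorphism, and put
$$t(x,y,z)=g\big(p(x,y,z),\,p(x,x,z),\,z\big).$$
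Then $t(x,x,z)=z$ on all sorts. On $\mathbb B$ we have $t(x,y,z)=g(p(x,y,z),z,z)$, which takes the three required values. □

For the converse we sharpen the normal form. Let $\Phi$ be a conjunction of atoms. Let $P,Z$ be given, and let $X$ be the remaining variables.

- A *move* is a pair $(s,s')$ of solutions of $\Phi$ that agree on $X$.
- A Boolean variable is *lowerable* if some move takes it from $1$ to $0$.
- Two Boolean variables are *tied* if they are equal in all solutions of $\Phi$, or different in all of them.

**Lemma 5.2.** *Let $t$ be a transport operation, and let $N$ be a conjunction of Boolean atoms $q=0$. Then*
$$\mathrm{CIRC}(\Phi\land N;P;Z)\ \equiv\ \Phi\land N\land\bigwedge_{p\in L}p=0,$$
*where $L$ is as follows.*

*(a) If $t(1,0,0)=0$, then $L$ consists of the lowerable variables in $P$.*

*(b) If $t(1,0,0)=1$, then $L$ consists of the lowerable $p\in P$ that are tied to no variable of $N$, and that are equal, in all solutions, to each variable of $P$ to which they are tied.*

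*Proof.* A move $(s,s')$ can be applied to any solution $r$ of $\Phi$, giving the solution $r'=t(s',s,r)$. It agrees with $r$ wherever $s$ and $s'$ agree, so $(r,r')$ is a move. A Boolean variable lowered by $(s,s')$ is $0$ in $r'$. One that is raised keeps its value from $r$ in case (a), and is $1$ in case (b).

(a) Here $r'\le r$ on all Boolean variables, so $N$ is preserved. Hence a solution of $\Phi\land N$ is not minimal if some $p\in L$ is true in it. The converse is immediate.

(b) Let $p$ be lowerable. Among the moves that change $p$, choose $(s,s')$ whose set $J$ of changed Boolean variables is inclusion-minimal. Apply this move and its reverse to any solution $r$. The results overwrite $r_J$ by $s'_J$ and by $s_J$, and they change no other Boolean variable. One of them changes $p$, so by minimality it changes all of $J$. Therefore $r_J$ is $s_J$ or $s'_J$.

It follows that $J$ is exactly the set of variables tied to $p$. Moreover, every solution admits a move that flips $J$ and no other Boolean variable. If $p\in L$ is true in a solution of $\Phi\land N$, this move preserves $N$ and yields a smaller solution.

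Conversely, let $r'<_{P;Z}r$ be solutions of $\Phi\land N$, and pick $p\in P$ with $r_p=1$ and $r'_p=0$. Every variable tied to $p$ changes, so it does not occur in $N$. If it lies in $P$, it goes from $1$ to $0$, so it is equal to $p$. Thus $p\in L$. □

**Theorem 5.3.** *A finite-domain NAT language is tame iff it has a transport operation. In that case, every quantifier-free formula is equivalent to the conjunction of its atoms and some negative literals.*

*Proof.* One direction is Lemma 5.1. Given $t$, the second claim follows by induction from Lemma 5.2. By Proposition 3.1, all definable relations are then pp-definable, so $t$ preserves them.

Suppose $0,1\in R_\xi$ and $1\in R_{\xi'}$. Applying $t$ to $(\xi,0),(\xi,1),(\xi',1)$ gives $0\in R_{\xi'}$. So intersecting fibres have the same minimum. □

### 5.2 Complexity of NATs

One more problem is needed to separate the tame cases. An instance of $\mathrm{LOWER}(\Gamma)$ consists of a conjunction $\Phi$ of atoms, a solution $s$, and a Boolean variable $p$ with $s_p=1$. The question is whether $\Phi$ has a solution with $p=0$.

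**Lemma 5.4.** *$\mathrm{LOWER}(\Gamma)$ is in P or NP-complete.*

*Proof.* We construct a language $\Gamma^\bullet$. It has a copy $D_d$ of each sort $D$ for each $d\in D$. For every $R\in\Gamma$ and every $r\in R$, it has a copy of $R$ on $D_{r_1}\times\dots\times D_{r_n}$. It also has one extra relation, the set $\{0\}$ on the sort $\mathbb B_1$.

An instance of LOWER becomes an instance of $\mathrm{CSP}(\Gamma^\bullet)$ if we give each variable $y$ the sort indexed by $s_y$ and impose the extra relation on $p$.

Conversely, in an instance of $\mathrm{CSP}(\Gamma^\bullet)$, the indices of the sorts form a solution $s$ of all atoms except the extra ones. If there are no extra atoms, the instance is satisfiable. Otherwise, identify all variables that occur in extra atoms with a single variable $p$, which gives an equivalent instance of LOWER. Now apply Fact 2.1 to $\Gamma^\bullet$. □

**Theorem 5.5.** *Let $\Gamma$ be a finite-domain NAT language. If $\Gamma$ has no transport operation, then satisfiability of NATs over $\Gamma$ is PSPACE-complete. Otherwise it is*

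1. *in P, if $\mathrm{CSP}(\Gamma)$ is in P;*
2. *NP-complete, if $\mathrm{CSP}(\Gamma)$ is NP-complete and $\mathrm{LOWER}(\Gamma)$ is in P;*
3. *$\Theta_2^P$-complete, if $\mathrm{LOWER}(\Gamma)$ is NP-complete.*

*These cases are exhaustive.*

*Proof.* The first claim follows from Theorems 3.3 and 5.3. Exhaustiveness follows from Fact 2.1 and Lemma 5.4. So let $\Gamma$ be tame, choose $t$ as in Lemma 5.1, and consider a quantifier-free formula.

*Case 1, and membership in case 3.* When Lemma 5.2 is applied to a circumscription, $\Phi$ is just the conjunction of the atoms in its body. It does not depend on the literals added earlier. So all questions about lowerability and ties are $\mathrm{CSP}(\Gamma)$ queries that can be listed in advance. Their answers determine the flat formula in polynomial time, and one more query tests it. This proves case 1.

In general, find the number of positive answers by binary search with $O(\log n)$ NP queries. A final NP query guesses that many positive queries with their witnesses, builds the flat formula, and guesses a solution of it. This gives membership in $\Theta_2^P$.

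*Case 2.* Hardness is inherited from $\mathrm{CSP}(\Gamma)$. For membership, guess a solution $r$ of all the atoms. We check in polynomial time that it satisfies the added literals.

If $t(1,0,0)=0$, we must check for each circumscription that no $p\in P$ with $r_p=1$ is lowerable. Since moves can be applied to $r$, such a $p$ is lowerable iff $\Phi\land X=r_X$ has a solution with $p=0$. This is an instance of LOWER.

If $t(1,0,0)=1$, then $\ne$ is pp-definable. Hence LOWER also decides whether a variable can be changed from $0$ to $1$: attach a complementary variable and extend $r$ accordingly. By the proof of Lemma 5.2, $p$ is lowerable iff it can be changed while $X$ keeps its values in $r$. Two variables are tied iff neither can be changed while the other keeps its value in $r$. So all the sets $L$ are computable.

*Hardness in case 3.* For an instance $(\Phi,s,p)$ of LOWER, let $Z$ list all variables except $p$. The formula $\exists Z.\,\mathrm{CIRC}(\Phi;p;Z)$ has exactly one model. It is $p=0$ for a yes-instance and $p=1$ for a no-instance.

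Take instances $I_1,\dots,I_{2m}$ as in Fact 2.3, on disjoint variables. Conjoin their formulas with the equalities $p_{2i-1}=p_{2i}$ for $1\le i\le m$. The result is satisfiable iff the number of yes-instances is even. □

**Example 5.1.** Add to $\mathbb B$ an unordered sort $D=\{0,1,*\}$. Besides equality and constants, take
$$O=\{(1,0,0),(0,1,0),(0,0,1),(*,*,*)\}\subseteq D^3,\qquad H=\{(0,0),(1,0),(*,1)\}\subseteq D\times\mathbb B.$$
Let $t(x,y,z)=x$ on the Boolean argument $(0,1,1)$, and on $D$ when $x\ne*$ and $y=z=*$. Let $t(x,y,z)=z$ otherwise. On any three tuples from $O$, or from $H$, the operation acts as the same projection in all coordinates. So it is a transport operation.

Write an instance of 1-in-3-SAT with $O$, and add $H(y,p)$ for each of its variables $y$. Setting every $y$ to $*$ and $p$ to $1$ gives a solution. A solution with $p=0$ exists iff the instance is satisfiable. Hence this language is in case 3.

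Without $H$, the two sorts do not interact, so LOWER is in P. The CSP remains NP-complete, since an atom $O(y,y',z)$ with $z=0$ excludes $y=*$. This is case 2. Removing $O$ as well gives case 1. □

## 6 Further Issues

### 6.1 Recognizing tame languages

For NAT languages, Theorem 5.3 gives a finite test. In general, Definition 3.2 ranges over formulas of unbounded size and depth, but it is still effective.

**Theorem 6.1.** *It is decidable whether a given finite-domain language is tame.*

*Proof.* Let $\Delta$ be a set of unary and binary relations on ordered sorts. Consider four conditions on a relation $R(x;v)$.

- (i) If $v$ is a single variable, intersecting fibres have the same minimum.
- (ii) $R$ satisfies the statement of Lemma 4.4, for all $\alpha$.
- (iii) For each fibre $F$, every projection of $\operatorname{Min}F$ satisfies the conclusion of Lemma 4.3.
- (iv) The projections of $R^{\min}$ onto one or two coordinates of $v$ belong to $\Delta$.

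Then $\Gamma$ is tame iff, for some $\Delta$, these conditions hold for all $R$ that are pp-definable over $\Gamma\cup\Delta$. Necessity follows from Section 4, taking for $\Delta$ all the definable unary and binary relations. For sufficiency, (ii) and (iii) give equivalence (1). With (iv), the pp-definable relations are then closed under circumscription, and (i) gives tameness.

There are finitely many choices of $\Delta$, so fix one. Let $d$ be the largest size of an ordered sort, and put $k=\max(5,2d^2)$. We show that it suffices to test the pp-definable relations generated by at most $k$ tuples. In the subrelation generated by some tuples of $R$, a chosen tuple stays minimal in $F$, or in $F[\alpha]$, if it was so before. It stays non-minimal if a smaller tuple is also chosen.

A failure of (i) or (ii) is therefore witnessed by three tuples. So assume that (ii) holds for all pp-definable relations. If $\alpha$ occurs in $F$ but extends to no minimal element, this is certified by two tuples: an element of $\operatorname{Min}(F[\alpha])$ and a smaller element of $F$. By (ii), the certificate remains valid in any pp-definable subrelation containing it. If $\alpha$ does extend to a minimal element, that element is a certificate.

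Hence any projection in (iv) is reproduced by at most $2d^2$ tuples. For a failure of (iii), take a violating tuple $\alpha$ on an inclusion-minimal set $I$, and choose three coordinates of $I$. For each of them, keep a minimal tuple that agrees with $\alpha$ on the rest of $I$. Add the certificate for $\alpha$, if $\alpha$ occurs in $F$. These at most five tuples reproduce the failure.

Finally, coordinates on which all generators agree are equal throughout the generated relation. Keeping at most two copies of each such coordinate in $x$, and two in $v$, affects none of the conditions. This leaves finitely many relations, each computable by Fact 2.2. □

### 6.2 Compilation to lower depth

**Theorem 6.2.** *Assume that PH does not collapse. A finite-domain language $\Gamma$ is tame iff there is a $k$ such that every formula has an equivalent formula of polynomial size and depth at most $k$. The target formulas may be over $\Gamma$ or over any fixed finite-domain extension of it.*

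*Proof.* If $\Gamma$ is tame, apply Theorem 4.5 and substitute fixed definitions for the relations of $\Gamma^*$.

For the converse, note that model checking at depth $k$ is in $\Sigma^P_{k+1}$. One guesses the quantified variables and checks the atoms. By induction, the minimality required by each circumscription is a $\Pi_k^P$ condition.

Now let $\Gamma$ be wild. For each length $n$, the $n$-bit words of a PSPACE-complete problem are described by a QBF with free variables and of polynomial size. By the proof of Theorem 3.3, they are also described by a formula over $\Gamma$ of polynomial size. Its compiled form serves as advice, so $\mathrm{PSPACE}\subseteq\Sigma_{k+1}^P/\mathrm{poly}$. Then PH collapses, by Yap's theorem [20]. □

### 6.3 Partially ordered values

Definition 3.1 and the first part of Proposition 3.1 apply equally when the ordered sorts are finite partial orders. Unless PH collapses, the gap of Corollary 4.6 does not survive.

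**Theorem 6.3.** *For each $k\ge1$ there is a language $\Gamma_k$ on finite partially ordered sorts, containing equality and all unary relations, such that $\mathrm{NSAT}(\Gamma_k)$ is $\Sigma_k^P$-complete.*

*Proof.* The sorts $D_1,\dots,D_k$ are copies of $\{0,1\}\times\{1,\dots,k\}$. Call the two components the *bit* and the *level*. In $D_j$, the only strict comparisons are $(b,j-1)<(b,j)$ for $b\in\{0,1\}$, so $D_1$ has none. Let $\Gamma_k$ consist of all relations of arity at most three in which the entries of each tuple have a common level.

*Hardness.* Let $\psi_1$ be a 3CNF on $X_1,\dots,X_k$, and put $\psi_j=\neg\exists X_{j-1}\psi_{j-1}$. Deciding $\exists X_k\psi_k$ is $\Sigma_k^P$-hard. Give these variables, and a new variable $w$, the sort $D_1$.

Let $\varphi_1$ state that all variables have the level of $w$, and that their bits satisfy $\psi_1$ if this level is $1$. For $j\ge2$, let $Y_j$ be new variables of sort $D_j$. Let $\kappa_j$ state that they carry the same pairs as $w,X_j,\dots,X_k$. Put
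$$\varphi_j=\exists Y_j.\,\mathrm{CIRC}(\varphi_{j-1}\land\kappa_j;\ Y_j;\ w,X_1,\dots,X_k).$$
This minimization rejects only assignments of level $j$. It rejects one precisely if $\varphi_{j-1}$ has a model of level $j-1$ with the same bits on $w,X_j,\dots,X_k$.

By induction, $\varphi_j$ accepts all assignments of a common level above $j$, and it accepts those of level $j$ iff their bits satisfy $\psi_j$. Finally, conjoin $\varphi_k$ with the atom stating that $w$ has level $k$.

*Membership.* Let $\varphi$ be quantifier-free. We show by induction on $\ell$ that $s\models\varphi$ is decidable in $\Pi_{\ell-1}^P$ when all levels in $s$ are at most $\ell$. Guessing $s$ then gives the theorem.

The *components* of a formula are the connected components of its variables, where two variables are adjacent if they share an atom. For a union $K$ of components, let $\psi|K$ result from $\psi$ by deleting all atoms and list entries outside $K$. Minimality in a product is decided factor by factor. So, by induction, each formula is equivalent to the conjunction of its restrictions to its components.

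It follows that $s\models\varphi$ iff $s$ satisfies all atoms and there are no

- subformula $\mathrm{CIRC}(\psi;P;Z)$,
- component $K$ of that subformula, and
- assignment $s'$ on $K$ with $s'<_{P;Z}s_K$ and $s'\models\psi|K$.

For the "if" direction, consider an innermost false circumscription.

Both $s_K$ and such an $s'$ have a constant level on $K$. Since some variable strictly decreases, the level of $s'$ is at most $\ell-1$. For $\ell=1$, no such $s'$ exists. For $\ell>1$, testing $s'\models\psi|K$ is in $\Pi^P_{\ell-2}$ by induction, so the whole condition is in $\Pi^P_{\ell-1}$. □

## 7 Comparison to Other Classifications

### 7.1 Circumscription without nesting

Propositional circumscriptive inference is $\Pi_2^P$-complete [10], and many syntactic fragments were analysed in [8]. Boolean constraint languages were classified by Kirousis and Kolaitis [13], Nordh [16], and Durand, Hermann and Nordh [9]. Nordh and Jonsson [17] introduced polymorphisms to the subject and obtained dichotomies for three values. Wrona [19] classified conservative languages over finite domains, with the linear order given in the input.

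These works concern a single circumscription, and our results do not subsume them. We know of no earlier classification of nested circumscription over non-Boolean domains. Nesting helps the analysis, because the set of minimal models is again definable. Lemmas 4.2–4.4 all depend on this.

Rectangularity is familiar from Mal'tsev constraints [5], and determination by binary projections from the theorem of Baker and Pixley [1]. Here we derive both properties from closure under circumscription.

### 7.2 Quantified constraints and multilevel optimization

Zhuk [22] proved that every finite-domain quantified CSP is in $\Pi_2^P$ or PSPACE-complete. Zhuk and Martin [23] found $\Theta_2^P$-complete and other unexpected cases, and the classification inside $\Pi_2^P$ is left open in [22]. The device of adding a constant tuple to the 1-in-3 relation, used in Example 5.1, also appears there.

Circumscription differs from universal quantification in being nonmonotonic, and it can destroy polymorphisms. Theorem 5.5 shows that NATs nevertheless admit a complete classification. Theorem 6.3 shows that, with partial orders and unless PH collapses, no analogue of Zhuk's gap holds.

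Nested minimization also resembles multilevel optimization, for which hardness throughout PH goes back to Jeroslow [12]. Grüne, Johannes, Orlin and Wulf [11] lift the NP-completeness of many problems to PH and PSPACE. Theorem 3.3 needs no NP-hardness of the underlying constraints, and Theorem 4.5 shows that its hypothesis is the only obstacle to flattening.

## 8 Conclusion

Under the assumptions of Section 2, nested circumscription either simulates arbitrary quantifier alternation or amounts to adding unary and binary constraints. For NATs over finite domains, this yields a classification into four complexities, and in the tame case circumscription only adds negative literals. Several issues remain open.

- For tame languages that mix unordered sorts with non-Boolean ordered sorts, we obtain a classification only up to Turing reductions. We do not know whether $\Delta_2^P$ can be improved to $\Theta_2^P$ there.
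- Lemma 4.1 uses the bounds $v\le d$. We do not know whether the gap persists for linear orders without them.
- For wild finite-domain languages, our bounds locate the problem at each fixed depth only up to a constant number of levels of PH. The exact levels remain to be determined.
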